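\documentclass{amsart}

\usepackage{amssymb}
\usepackage{amsthm}

\makeatletter
\@namedef{subjclassname@2020}{\textup{2020} Mathematics Subject Classification}
\makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\fin}{\mathrm{Fin}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}

\title{A short proof of the turnpike theorem for invariant ideals}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A short proof is given of the turnpike theorem of Mammadov and Szuca.
The theorem concerns discrete time control systems with uniformly bounded trajectories,
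where one maximizes the lower limit of the utility with respect to an ideal invariant under translations.
Under their uniqueness, attainability and Lyapunov-type conditions, it asserts that optimal
trajectories converge, with respect to the ideal, to the optimal stationary point.
The proof consists of a diagonal argument and the fact that a monotone sequence with the same limit
at $-\infty$ and $+\infty$ is constant. It uses no result on ideal convergence beyond the definitions.
\end{abstract}

\subjclass[2020]{Primary 40A35; Secondary 49J99, 37B25}

\keywords{Turnpike property, $\I$-convergence, invariant ideal, two-sided trajectory, discrete systems}

\maketitle

\section{Introduction}

Turnpike theorems describe the long-run behaviour of optimally controlled systems.
They say that \emph{an optimal trajectory is close to a distinguished stationary state
at all times outside a small exceptional set.}
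The subject grew out of the growth model of von Neumann \cite{Neu} and owes its name to
Dorfman, Samuelson and Solow \cite{DSS}; see \cite{McK,Zas} for general accounts.

The problem considered here goes back to Mamedov \cite{Mam}, who measured the quality of a trajectory
by the lower limit of its utility. Versions for statistical convergence were studied in \cite{MP,PM},
and for more general kinds of convergence in \cite{DDMA}.
Mammadov and Szuca \cite{MS} proved a turnpike theorem, without convexity assumptions,
in which the exceptional sets belong to a given ideal invariant under translations.
Independently, Leonetti and Caprio \cite{LC} proved such a theorem in normed spaces,
under a stronger Lyapunov-type condition. These two papers are the closest to the present one.
Both proofs first develop the properties of ideal cluster sets. They then examine,
by two separate series of neighbourhood estimates, the minimum and the maximum of a Lyapunov-type function
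on the cluster set of an optimal trajectory.

Our purpose is to prove the theorem of \cite{MS}, with its hypotheses unchanged, without any of these steps.
If an optimal trajectory did not converge with respect to the ideal, it would contain longer and longer
segments of nearly optimal utility whose midpoints stay away from the optimal stationary point.
In the limit these segments give a trajectory indexed by all integers.
Along it the Lyapunov-type function is monotone and has the same limit at both ends,
and this forces the trajectory to rest at the optimal stationary point, a contradiction.

Both ingredients are classical. The monotonicity argument is the one behind LaSalle's invariance principle
\cite{LaS} and the description of bounded complete orbits of gradient systems \cite{Hale}.
Diagonal limits of shifted segments are a standard tool in topological dynamics and in turnpike theory
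(see, for example, \cite{Zas}). What we add is the observation that invariance of the ideal
supplies the required segments at once.

Section~\ref{sec:ideal} contains the definitions concerning ideals, and Section~\ref{sec:problem}
describes the control problem. In Section~\ref{sec:main} the theorem is stated and the proofs are compared.
The whole proof is in Section~\ref{sec:proof}.

\section{Convergence with respect to an ideal}
\label{sec:ideal}

We write $\bN=\{1,2,\ldots\}$, and $\norm{\cdot}$ is the Euclidean norm.
An \emph{ideal} is a family $\I$ of subsets of $\bN$ closed under subsets and finite unions.
As in \cite{MS}, it is always understood that $\I$ contains every finite set and that $\bN\notin\I$.

\subsection{$\I$-limits and $\I$-cluster points}

The following notions are standard; see \cite{KSW}.

\begin{definition}
Let $x=(x_n)_{n\in\bN}$ be a sequence in $\bR^m$ and let $a\in\bR^m$. We write $x\to_\I a$ if
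\[
\{n\colon \norm{x_n-a}\geq\varepsilon\}\in\I \quad\text{for all } \varepsilon>0.
\]
We call $a$ an \emph{$\I$-cluster point} of $x$, and write $a\in\Gamma_\I(x)$, if
\[
\{n\colon \norm{x_n-a}<\varepsilon\}\notin\I \quad\text{for all } \varepsilon>0.
\]
\end{definition}

\subsection{Invariance under translations}

For $A\subset\bN$ and $k\in\bZ$ put $A-k=\{n\in\bN\colon n+k\in A\}$.

\begin{definition}
An ideal $\I$ is \emph{invariant under translations} if $A-k\in\I$ whenever $A\in\I$ and $k\in\bZ$.
\end{definition}

\begin{example}
The ideal $\fin$ of finite sets and the ideal $\I_d$ of sets of asymptotic density zero
have this property. They give classical and statistical convergence, respectively.
\end{example}

\section{The control problem and the assumptions}
\label{sec:problem}

We keep the setting and the notation of \cite{MS}.
Fix continuous functions $f\colon\bR^m\times\bR^t\to\bR^m$ and $\phi\colon\bR^m\to\bR$,
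a compact set $U\subset\bR^t$ and a point $\zeta^0\in\bR^m$.
A \emph{process} $\langle u,x\rangle$ consists of a control $u=(u_n)$ and a trajectory $x=(x_n)$ with
\[
x_1=\zeta^0,\qquad x_{n+1}=f(x_n,u_n),\qquad u_n\in U\qquad (n\in\bN).
\]
It is \emph{$\I$-optimal} if it maximizes, among all processes, the functional
\[
J_\I(x)=\I\text{-}\liminf\phi(x_n)=\sup\bigl\{r\in\bR\colon \{n\colon\phi(x_n)<r\}\in\I\bigr\}.
\]

A point $\zeta$ is \emph{stationary} if $f(\zeta,v)=\zeta$ for some $v\in U$.
The maximum of $\phi$ over the stationary points is assumed to exist and is denoted by $\phi^\star$.
The stationary points at which it is attained are called \emph{optimal} and form the set $M^\star$.
All trajectories, as well as $M^\star$, are assumed to lie in one compact set $C\subset\bR^m$. The set
\[
D^\star=\{\zeta\in C\colon \phi(\zeta)\geq\phi^\star\}
\]
is then compact. The uniqueness, attainability and Lyapunov-type conditions are as follows.
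\begin{itemize}
\item[$(C1)$:] $M^\star$ consists of a single point $\zeta^\star$.
\item[$(\I/C2)$:] Some process $\langle u^\star,x^\star\rangle$ satisfies $\Gamma_\I(x^\star)\subset D^\star$.
\item[$(C3)$:] Some continuous $P\colon\bR^m\to\bR$ satisfies $P(f(\zeta,v))\leq P(\zeta)$
for all $\zeta\in D^\star$ and $v\in U$, with strict inequality whenever $\zeta\notin M^\star$.
\end{itemize}
In particular, under $(C1)$ and $(C3)$,
\begin{equation}\label{eq:equality}
(\zeta,v)\in D^\star\times U \ \text{ and }\ P(f(\zeta,v))=P(\zeta)
\quad\Longrightarrow\quad \zeta=\zeta^\star.
\end{equation}

\section{Main result}
\label{sec:main}

The following is Theorem~14 of \cite{MS}.

\begin{theorem}[Mammadov and Szuca]\label{thm:main}
In the setting of Section~\ref{sec:problem}, let the ideal $\I$ be invariant under translations
and assume $(C1)$, $(\I/C2)$ and $(C3)$.
Then $x\to_\I\zeta^\star$ for every $\I$-optimal process $\langle u,x\rangle$.
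\end{theorem}

The difficulty is that $(C3)$ says nothing outside $D^\star$.
An optimal trajectory may leave $D^\star$ infinitely often, so $P(x_n)$ need not be eventually monotone.
In \cite{MS} this is handled with five preliminary facts on cluster sets
(Proposition~5 and Lemmas~8, 9, 11, 12), the auxiliary function $\max_{v\in U}P(f(\zeta,v))-P(\zeta)$,
and estimates near the minimizers and the maximizers of $P$ on $\Gamma_\I(x)$ (Lemmas~18 and~19).
The estimate at the maximizers splits into two further cases.
The proof in \cite[Sections~3 and~4]{LC}, where $P$ is linear, has the same structure.

In Section~\ref{sec:proof} we pass to the limit first and apply $P$ only afterwards.
The limit trajectory lies in $D^\star$ itself, so there are no error terms to estimate and no cases.
The set $\Gamma_\I(x)$ does not appear; cluster points are mentioned only because $(\I/C2)$ is phrased in terms of them.

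\subsection{Special cases}

Taking $\I=\fin$ and $\I=\I_d$ gives Corollaries~16 and~17 of \cite{MS}.

\begin{corollary}
Assume $(C1)$ and $(C3)$. Under $(\fin/C2)$, every $\fin$-optimal trajectory converges to $\zeta^\star$.
Under $(\I_d/C2)$, every $\I_d$-optimal trajectory converges statistically to $\zeta^\star$.
\end{corollary}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

\begin{lemma}\label{le:two-sided}
Assume $(C1)$ and $(C3)$. If $(y_k,v_k)\in D^\star\times U$ and $y_{k+1}=f(y_k,v_k)$ for all $k\in\bZ$,
then $y_k=\zeta^\star$ for all $k\in\bZ$.
\end{lemma}

\begin{proof}
The sequence $(P(y_k))_{k\in\bZ}$ is bounded, and by $(C3)$ it is non-increasing.
Let $L$ be its limit at either end, $k\to+\infty$ or $k\to-\infty$,
and let $(\zeta,v)$ be a limit point of $(y_k,v_k)$ at the same end, in the compact set $D^\star\times U$.
Both $P(y_k)$ and $P(f(y_k,v_k))=P(y_{k+1})$ tend to $L$, so by continuity
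\[
P(\zeta)=L=P(f(\zeta,v)).
\]
By \eqref{eq:equality}, $\zeta=\zeta^\star$ and $L=P(\zeta^\star)$.
Thus the monotone sequence $(P(y_k))$ has the same limit at both ends, and so it is constant.
Applying \eqref{eq:equality} to $(y_k,v_k)$ gives $y_k=\zeta^\star$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\bf 1.} Let $r<\phi^\star$. By $(\I/C2)$, the compact set $\{\zeta\in C\colon\phi(\zeta)\leq r\}$
contains no $\I$-cluster point of $x^\star$. It is therefore covered by finitely many open balls $V$
with $\{n\colon x^\star_n\in V\}\in\I$, and so $\{n\colon\phi(x^\star_n)\leq r\}\in\I$.
Hence $J_\I(x^\star)\geq\phi^\star$. By optimality $J_\I(x)\geq\phi^\star$, that is,
\[
B_j=\{n\colon \phi(x_n)<\phi^\star-1/j\}\in\I\qquad\text{for all } j\in\bN.
\]

{\bf 2.} Suppose that $A=\{n\colon\norm{x_n-\zeta^\star}\geq\varepsilon\}\notin\I$ for some $\varepsilon>0$.
For each $j\in\bN$ the set
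\[
\{1,\ldots,j\}\cup\bigcup_{|k|\leq j}(B_j-k)
\]
belongs to $\I$ by invariance, so some $n_j\in A$ lies outside it. This means that
\begin{equation}\label{eq:segments}
n_j>j,\qquad \norm{x_{n_j}-\zeta^\star}\geq\varepsilon,\qquad
\phi(x_{n_j+k})\geq\phi^\star-1/j\quad\text{for } |k|\leq j.
\end{equation}

{\bf 3.} For each $k\in\bZ$ the pairs $(x_{n_j+k},u_{n_j+k})$, $j\geq|k|$, lie in the compact set $C\times U$.
By the diagonal argument there is one subsequence of indices $j$ along which
\[
(x_{n_j+k},u_{n_j+k})\to(y_k,v_k)\in C\times U\qquad\text{for all } k\in\bZ.
\]
Continuity of $f$ gives $y_{k+1}=f(y_k,v_k)$. Passing to the limit in \eqref{eq:segments} gives
$y_k\in D^\star$ for all $k\in\bZ$, and $\norm{y_0-\zeta^\star}\geq\varepsilon$.
This is impossible by Lemma~\ref{le:two-sided}.
\end{proof}

\begin{remark}
Step~3 does not require the segments in \eqref{eq:segments} to come from the same process.
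It therefore also proves a uniform statement in which neither ideals nor optimality occur.
Under $(C1)$ and $(C3)$, for every $\varepsilon>0$ there is $j\in\bN$ such that,
for every trajectory $x$ and every $n>j$,
\[
\min_{|k|\leq j}\phi(x_{n+k})\geq\phi^\star-1/j
\quad\Longrightarrow\quad \norm{x_n-\zeta^\star}<\varepsilon.
\]
Indeed, a counterexample for each $j$ would be a sequence of segments satisfying \eqref{eq:segments}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{DDMA}
P.~Das, S.~Dutta, S.~A. Mohiuddine and A.~Alotaibi,
\emph{$A$-statistical cluster points in finite dimensional spaces and application to turnpike theorem},
Abstr. Appl. Anal. (2014), Art. ID 354846.

\bibitem{DSS}
R.~Dorfman, P.~A. Samuelson and R.~M. Solow,
\emph{Linear Programming and Economic Analysis}, McGraw-Hill, New York, 1958.

\bibitem{Hale}
J.~K. Hale, \emph{Asymptotic Behavior of Dissipative Systems},
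Math. Surveys Monogr. 25, Amer. Math. Soc., Providence, RI, 1988.

\bibitem{KSW}
P.~Kostyrko, T.~\v{S}al\'at and W.~Wilczy\'nski,
\emph{$\I$-convergence}, Real Anal. Exchange \textbf{26} (2000/01), 669--685.

\bibitem{LaS}
J.~P. LaSalle, \emph{The Stability of Dynamical Systems}, SIAM, Philadelphia, 1976.

\bibitem{LC}
P.~Leonetti and M.~Caprio, \emph{Turnpike in infinite dimension},
Canad. Math. Bull. \textbf{65} (2022); arXiv:2012.06808.

\bibitem{Mam}
M.~A. Mamedov,
\emph{Asymptotical optimal paths in models with environment pollution being taken into account} (in Russian),
Optimization (Novosibirsk) \textbf{36} (1985), 101--112.

\bibitem{MP}
M.~A. Mamedov and S.~Pehlivan,
\emph{Statistical cluster points and turnpike theorem in nonconvex problems},
J. Math. Anal. Appl. \textbf{256} (2001), 686--693.

\bibitem{MS}
M.~Mammadov and P.~Szuca,
\emph{Invariant ideals and their applications to the turnpike theory},
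Canad. Math. Bull. \textbf{66} (2023); arXiv:2210.12399.
Statement numbers refer to the arXiv version.

\bibitem{McK}
L.~W. McKenzie, \emph{Turnpike theory}, Econometrica \textbf{44} (1976), 841--865.

\bibitem{Neu}
J.~von Neumann, \emph{A model of general economic equilibrium},
Rev. Econom. Stud. \textbf{13} (1945/46), 1--9.

\bibitem{PM}
S.~Pehlivan and M.~A. Mamedov, \emph{Statistical cluster points and turnpike},
Optimization \textbf{48} (2000), no.~1.

\bibitem{Zas}
A.~J. Zaslavski, \emph{Turnpike Phenomenon and Infinite Horizon Optimal Control},
Springer, Cham, 2014.

\end{thebibliography}

\end{document}
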